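# LIKELIHOOD CONFIDENCE BANDS IN GENERALIZED LINEAR MODELS WITH MANY LOCAL PARAMETERS

Claude

*Autonomous unpublished manuscript*

Simultaneous confidence bands in generalized linear models are usually calibrated by the maximum of a Gaussian field. We bound the relative error of this calibration for the band that inverts the likelihood ratio. The link is canonical. The data form $m$ cells of bounded rank, each of which estimates its own linear predictors with standard error at most $\varepsilon$. The hat matrix and the targets satisfy a row-sum condition, and the bias is at most $\varepsilon$ standard errors. If $\alpha\le0.1$ and $\delta=\varepsilon\{\log(m/\alpha)\}^{1/2}$ is small, the band misses with probability $\alpha\{1+O(\delta)\}$, uniformly in the number of parameters. The responses may be discrete, and the critical value is estimated. For logistic and Poisson regression on $q$ splines, with a regular design and negligible bias, the band is thus asymptotically exact once $q\log q/n\to0$. Poisson examples show that the error bound and this growth condition are optimal, and that no polynomial correction of Edgeworth type reaches the same range.

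*Key words and phrases.* Tube formula, signed likelihood root, inverse Edgeworth expansion, Skorohod construction, regression splines.

## 1. Introduction.

A simultaneous confidence region (SCR) for a regression function requires the distribution of a maximum. For normal errors, the tube formula approximates that distribution and gives an upper bound for its tail [Naiman (1986), Sun and Loader (1994)]. In a generalized linear model (GLM), the standardized estimation error is only approximately Gaussian, and the approximation is needed in the tail, where it is weakest.

Sun, Loader and McCormick (2000) proposed to correct the process at each point by an *inverse Edgeworth expansion*, in the spirit of a Skorohod construction, and then to use the Gaussian critical value. Their simulations show that this often helps. Their expansions are derived at a single point, however, and come with no error bound for simultaneous coverage. Can a pointwise correction repair a simultaneous statement? If so, how many observations per parameter does it need?

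We answer both questions for canonical GLMs with a local structure. This class contains regression splines and models of fixed dimension with small leverages. The correction that works is the signed root of the profile likelihood ratio. With $N$ observations per parameter, the relative error in noncoverage is of order
$$\{\log(q/\alpha)/N\}^{1/2}.$$
For a band over the whole design region, this is also the order of its width. So Gaussian calibration becomes exact as soon as the band shrinks. In comparison, the general theory of bands for spline M-estimators, logistic regression included, requires $q^3/n\to0$ up to logarithms [Cattaneo, Feng and Shigida (2024)]. Even for linear statistics, the sharp high-dimensional central limit theorem needs $N\gg\log^3q$ [Chernozhukov, Chetverikov, Kato and Koike (2026)].

The plan is as follows. Section 2 gives the model, the SCRs and the conditions. Section 3 constructs a Gaussian field that follows the likelihood root closely near the critical level. Section 4 compares this field with the usual one and states the main result, Theorem 4.1. Section 5 shows by examples that the result is sharp, and Section 6 discusses related work. Proofs are in the Appendix, which is followed by a list of notation. A reader who wants only the coverage statement may pass from Section 2 to Theorem 4.1.

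## 2. Model and likelihood confidence regions.

*Model.* Let $Y_1,\dots,Y_n$ be independent, with densities $\exp\{y\theta_i-b_i(\theta_i)\}$ with respect to measures that may depend on $i$. The fitted model is $\theta_i=z_i^T\beta$, $\beta\in\mathbb R^q$, with log-likelihood $\ell$ and maximum likelihood estimator $\hat\beta$. The target $\eta(x)$, for $x$ in an arbitrary nonempty set $\mathscr X$, is estimated by $\hat\eta(x)=z(x)^T\hat\beta$, where $z(x)\ne0$.

Fix a true or approximating value $\beta_0$, and put $\theta_i^0=z_i^T\beta_0$ and $w_i=b_i''(\theta_i^0)>0$. Let $X$ have rows $w_i^{1/2}z_i^T$, rank $q$ and column space $\mathscr M$. Define
$$I_n=X^TX,\quad P=XI_n^{-1}X^T,\quad \sigma^2(x)=z(x)^TI_n^{-1}z(x),\quad s(x)=\frac{XI_n^{-1}z(x)}{\sigma(x)}.$$
The usual Gaussian field is $W(x)=\langle s(x),Z\rangle$, with $Z$ standard normal. It has unit variance and correlation $\rho(x,x')=\langle s(x),s(x')\rangle$. Replacing $\beta_0$ by $\hat\beta$ gives $\hat\sigma$ and the fitted field $\hat W$.

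*Confidence regions.* The signed root for the hypothesis $\eta(x)=\vartheta$ is
$$R(x,\vartheta)=\operatorname{sign}\{\hat\eta(x)-\vartheta\}\Big[2\ell(\hat\beta)-2\sup_{z(x)^T\beta=\vartheta}\ell(\beta)\Big]^{1/2}.$$
Write $R_n(x)=R(x,\eta(x))$. The two-sided, lower and upper *likelihood SCRs* are
$$\{\vartheta:|R(x,\vartheta)|\le\hat c\},\qquad\{\vartheta:R(x,\vartheta)\le\hat c\},\qquad\{\vartheta:R(x,\vartheta)\ge-\hat c\}.\tag{1}$$
Here $\hat c$ is the upper $\alpha$ quantile, given the data, of $\sup|\hat W|$ in the first case and of $\sup\hat W$ in the others. The *basic SCRs* use the Wald statistic $\{\hat\eta(x)-\vartheta\}/\hat\sigma(x)$ in place of $R$. If $\hat\beta$ does not exist, the regions may be defined arbitrarily.

*Conditions.* Partition the observations into $m$ cells $J$, and partition $\mathscr X$ into corresponding, possibly empty, sets $\mathscr X_J$. Subscripts $J,K$ denote blocks of vectors and matrices. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|v\|_\infty=\max_J|v_J|$. Let $L\ge1$ and $\varepsilon>0$.

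**(C1)** Each $b_i$ is finite and analytic on the complex disc $|t-\theta_i^0|\le1/L$, and $|b_i^{(3)}(t)|\le Lw_i$ there.

**(C2)** Each $X_J$ has rank at most $L$, and $z_i^T(X_J^TX_J)^+z_i\le\varepsilon^2$ for $i\in J$. Here $+$ denotes the pseudoinverse.

**(C3)** There are subspaces $E_J\subset\mathscr M$ of dimension at most $L$ that contain $s(\mathscr X_J)$, and a symmetric nonnegative $m\times m$ matrix $A$ with row sums at most $L$, such that
$$\|P_{JK}\|\le A_{JK},\qquad |v_K|\le A_{JK}|v|\quad\text{for }v\in E_J.$$

**(C4)** For all $i$, $J$ and $x$,
$$|\theta_i-\theta_i^0|\le\frac1{2L},\qquad\sum_{i\in J}w_i(\theta_i-\theta_i^0)^2\le\varepsilon^2,\qquad|\eta(x)-z(x)^T\beta_0|\le\varepsilon\sigma(x).$$

*Discussion.* Condition (C1) holds with an absolute $L$ for binomial and Poisson responses, whatever their means. Condition (C4) is automatic if the model is correct. Condition (C3) is a block form of the sup-norm stability of least squares, familiar for splines [Huang (2003)]. A model of fixed dimension can be treated as a single cell, and then (C2) and (C3) hold with $L=q$ and $\varepsilon^2=\max_iz_i^TI_n^{-1}z_i$. We assume no smoothness of $z(x)$ and no nonlattice condition.

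Throughout, $C$ and $a$ denote positive constants that depend only on $L$ and may change from line to line. The standard normal density is $\phi$, and $\bar\Phi=1-\Phi$.

## 3. Inverse expansions at a high level.

*Expansions of vectors.* Let $\mathscr H_J$ be the column space of $X_J$, so that $\mathscr M\subset\mathscr H=\bigoplus_J\mathscr H_J$. Let $T_J$ be the projection on $\mathscr H_J$ of the vector with entries $w_i^{-1/2}\{Y_i-b_i'(\theta_i^0)\}$, $i\in J$. For $h\in\mathscr H_J$ put
$$\psi_J(h)=\sum_{i\in J}\big\{b_i(\theta_i^0+w_i^{-1/2}h_i)-b_i(\theta_i^0)-b_i'(\theta_i^0)w_i^{-1/2}h_i\big\}.$$
With $h=X(\beta-\beta_0)$ and $\psi(h)=\sum_J\psi_J(h_J)$, we have $\ell(\beta)-\ell(\beta_0)=\langle T,h\rangle-\psi(h)$.

By (C2), $w_i^{-1/2}|h_i|\le\varepsilon|h|$ on $\mathscr H_J$. Hence $\|D^3\psi_J\|\le C\varepsilon$ for complex $|h|\le1/(L\varepsilon)$. Also $\psi_J''(0)=I$.

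It is convenient to modify $\psi_J$ far from the origin. Multiply $\psi_J(h)-|h|^2/2$ by $\chi(\varepsilon h/a_0)$, where $\chi$ is smooth, equals one on the unit ball and vanishes outside the ball of radius two. We keep the name $\psi_J$. Then, everywhere on $\mathscr H_J$,
$$\|D^3\psi_J\|\le C\varepsilon,\qquad\|\psi_J''(h)-I\|\le C\min(\varepsilon|h|,a_0)\le1/(2L),\tag{2}$$
where $C$ does not depend on the small constant $a_0$. Define
$$\zeta_J(h)=\frac h{|h|}\big[2\langle h,\nabla\psi_J(h)\rangle-2\psi_J(h)\big]^{1/2},\qquad\Psi_J=\nabla\psi_J\circ\zeta_J^{-1}.\tag{3}$$
The Appendix shows that $\zeta_J$ is invertible.

**PROPOSITION 3.1.** *Under (C1), (C2) and (C4), the vector $T$ can be coupled with a standard normal vector $Z$ in $\mathscr H$ so that, for each $J$,*
$$\operatorname{pr}\{|T_J-\Psi_J(Z_J)|>C\varepsilon\}\le Ce^{-a/\varepsilon^2}.$$

The error does not grow with $|Z_J|$, as it would for a truncated expansion. It absorbs any lattice term. For a small constant $a_1$, fixed in the Appendix, let
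$$\mathscr G=\{|T_J-\Psi_J(Z_J)|\le C\varepsilon\text{ and }|Z_J|\le a_1/\varepsilon\text{ for all }J\}.$$
Then
$$\operatorname{pr}(\mathscr G^c)\le Cme^{-a/\varepsilon^2}.\tag{4}$$

*Expansions of processes.* Put
$$\Omega=\sum_{k\ge0}\Big(\frac A{2L}\Big)^k,\qquad\omega=\Omega^4,\qquad[v]_J^2=\sum_K\omega_{JK}|v_K|^2.$$
The matrix $\omega$ is symmetric, with row sums at most 16. Thus $[v]_J\le4\|v\|_\infty$. By (C3), $|\rho(x,x')|\le C\omega_{JK}$ for $x\in\mathscr X_J$ and $x'\in\mathscr X_K$.

Call a family of unit vectors $\tilde s(x)$, with inner products $\tilde\rho$, a *$(\Delta_1,\Delta_2)$-deformation* of $s$ if the following hold for all $J$, $K$ and $x\in\mathscr X_J$.

(i) $|\tilde\rho(x,x')-\rho(x,x')|\le\Delta_1\min\{1-\rho(x,x'),\omega_{JK}\}$ for $x'\in\mathscr X_K$.

(ii) Some subspace of dimension at most $2L+1$ contains $\tilde s(x)$ and passes within $\Delta_2\{1-\rho(x,x')\}$ of $\tilde s(x')$, for every $x'\in\mathscr X_J\cup\mathscr X_K$.

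**PROPOSITION 3.2.** *Assume (C1)–(C4) and let $1\le c\le a/\varepsilon$. There is a nonrandom $(C\varepsilon c,C\varepsilon c)$-deformation $\tilde s$ in $\mathscr H$ such that, on $\mathscr G$,*
$$|R_n(x)-\langle\tilde s(x),Z\rangle|\le C\varepsilon\big\{1+[Z-c\tilde s(x)]_J^2\big\}\qquad\text{for all }J\text{ and }x\in\mathscr X_J.\tag{5}$$
*Moreover, for $x,x'\in\mathscr X_J$ and $v\in\mathscr H$,*
$$|\langle\tilde s(x)-\tilde s(x'),v\rangle|\le C|s(x)-s(x')|\,[v]_J.\tag{6}$$

REMARK 1. Given that $\langle\tilde s(x),Z\rangle=c$, the right side of (5) is of order $\varepsilon$, however many nuisance parameters there are. Approximating $R_n$ by $W$ itself would leave an error of order $\varepsilon c^2$. This is why the field is allowed to depend on the level.

## 4. Approximations to the coverage probability.

*Gaussian comparison.* A deformation has a small relative effect on the tail of the maximum. For $u\ge1$, let $n_J(u)$ be the largest number of points of $s(\mathscr X_J)$ with mutual distances exceeding $1/(2u)$, and set
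$$\lambda(u)=\bar\Phi(u)\sum_Jn_J(u).$$

**PROPOSITION 4.1.** *Assume (C3). Let $\tilde W$ be the Gaussian field of a $(\Delta_1,\Delta_2)$-deformation with $\Delta_1,\Delta_2\le1/2$. For every finite $\mathscr X^0\subset\mathscr X$ and $u\ge1$,*
$$\Big|\operatorname{pr}\Big\{\max_{\mathscr X^0}\tilde W>u\Big\}-\operatorname{pr}\Big\{\max_{\mathscr X^0}W>u\Big\}\Big|\le C\Delta_1\big\{\lambda(u)+|\mathscr X^0|^2e^{-au^2/\Delta_2^2}\big\}.$$
*The last term is zero if $\Delta_2=0$.*

The proposition is used twice: to remove the deformation in (5), and to control the estimation of the critical value.

*Coverage.* Our main result is the following.

**THEOREM 4.1.** *There are $a,C>0$, depending only on $L$, with the following property. Assume (C1)–(C4), let $0<\alpha\le0.1$, and suppose that*
$$\delta=\varepsilon\{\log(m/\alpha)\}^{1/2}\le a.$$
*Then each likelihood SCR $l(x)$ in (1) satisfies*
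$$\left|\frac{\operatorname{pr}\{\eta(x)\notin l(x)\text{ for some }x\in\mathscr X\}}{\alpha}-1\right|\le C\delta.\tag{7}$$
*Outside an event of probability at most $\varepsilon\alpha$, its finite endpoints are $\hat\eta(x)\pm\hat c\hat\sigma(x)\{1+O(\delta)\}$, uniformly in $x$.*

*If also $\delta\log(m/\alpha)\le a$, the basic SCRs satisfy (7) with $C\delta\log(m/\alpha)$ on the right.*

*The tube formula.* Let $\mathscr X$ be a compact interval on which $z$ is continuous and piecewise continuously differentiable. Let $\hat\kappa_0$ be the length of the curve $s$ computed at $\hat\beta$, and let $c_T$ solve
$$\alpha=\frac{\hat\kappa_0}\pi e^{-c_T^2/2}+2\bar\Phi(c_T),\tag{8}$$
with the right side halved for one-sided regions. The right side bounds the corresponding Gaussian tail probability [Davies (1977), Naiman (1986)]. Hence $c_T\ge\hat c$, and we obtain a tube inequality for GLMs.

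**COROLLARY 4.1.** *In this setting and under the conditions of Theorem 4.1, the likelihood SCR with critical value $c_T$ has coverage at least $1-\alpha(1+C\delta)$.*

*Splines.* Consider logistic or Poisson regression with $\theta_i=\eta(x_i)$. Let the $x_i$ be i.i.d. on $[0,1]^d$, with a density bounded above and away from zero. Fit $q$ tensor-product B-splines of fixed order with equally spaced knots, and let $\mathscr X\subset[0,1]^d$.

**COROLLARY 4.2.** *Suppose that $\eta$ lies in a Hölder ball of smoothness $p$, where $p$ is at most the spline order. For $0<\alpha\le0.1$, inequality (7) holds with*
$$\delta=\big\{(q/n)^{1/2}+(n/q)^{1/2}q^{-p/d}\big\}\{\log(q/\alpha)\}^{1/2},$$
*provided $\delta\le a$. Here $a$ and $C$ depend on $d$, the spline order, the ball and the bounds on the design density. If $\eta$ instead ranges over a sup-norm ball in the spline space, the same holds without the second summand.*

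At a fixed level, the only requirement besides undersmoothing is therefore $q\log q/n\to0$.

## 5. Examples.

All the examples use $m$ independent Poisson counts $Y_J$, each with its own log mean as a parameter. The true means all equal $N$. This is a spline model of order one, with $q=m$ and $\varepsilon=N^{-1/2}$. For the lower SCR for the log means, $\hat c=c$, where $\Phi(c)^m=1-\alpha$. Thus $c^2\asymp\log(m/\alpha)$.

EXAMPLE 1 (The error bound is attained). Take an integer $k\ge C\log(m/\alpha)$, and choose $N$ so that a count of $k$ has signed root exactly $c$. Then $c\sqrt N\le k-N\le N$. As $N$ crosses this value, the noncoverage probability jumps by
$$\operatorname{pr}(Y\le k)^m-\operatorname{pr}(Y<k)^m\ge\tfrac12m\operatorname{pr}(Y=k)\ge\tfrac12(1-N/k)\,m\operatorname{pr}(Y\ge k)\ge a\delta\alpha.$$
The first and last inequalities use (7). So the order of (7) cannot be improved for any $m$ or $\alpha$.

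EXAMPLE 2 (Finite corrections fail). Fix $\alpha$ and let $m\to\infty$. The Wald statistic of a count $Y$ is $U=Y^{1/2}\log(Y/N)$. Consider the lower region $\{V\le c\}$ based on
$$V=U+\sum_{i=1}^k\pi_i(U)Y^{-i/2},$$
where the $\pi_i$ are fixed polynomials with $\deg\pi_i\le i+1$, as in a Cornish–Fisher expansion. Put $\pi_i=0$ for $i>k$. The signed root is $R=Y^{1/2}g(U/Y^{1/2})$, where
$$g(t)=\operatorname{sign}(t)\{2(t-1+e^{-t})\}^{1/2}=t-t^2/6+t^3/36-\cdots.$$
Since $g$ is not a polynomial, there is a first $j\ge1$ for which the coefficient $\kappa$ of $t^{j+1}$ in $\pi_j(t)-g(t)$ is nonzero.

Take $N=(\log m)^\gamma$, with $1<\gamma<3$ if $j=1$ and $1<\gamma<j/(j-1)$ otherwise. Then
$$\delta\to0,\qquad c^{j+2}N^{-j/2}\to\infty,\qquad cN^{-1/2}=o(c^{j+1}N^{-j/2}).$$
Theorem 4.1 for one cell, together with independence, gives $\max_JR_J=c+O_p(1/c)$. It also gives $\max_J|R_J|\le2c$ with probability tending to one. On that event, uniformly in $J$,
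$$V_J=R_J+\kappa R_J^{j+1}N^{-j/2}+o(c^{j+1}N^{-j/2}).$$
Hence $\max_JV_J-c=\{\kappa+o_p(1)\}c^{j+1}N^{-j/2}$. The coverage tends to 0 if $\kappa>0$ and to 1 if $\kappa<0$. That of the likelihood SCR tends to $1-\alpha$.

For the basic SCR, $j=1$ and $\kappa=1/6$, so its coverage tends to zero for $1<\gamma<3$. This matches the last assertion of Theorem 4.1. Correction 1 of Sun, Loader and McCormick (2000), with estimated skewness, has $\pi_1(t)=-(t^2-1)/6$. Then $j=2$ and $\kappa=-1/36$, so its coverage tends to one for $1<\gamma<2$.

EXAMPLE 3 (Below the threshold no band shrinks). The argument is classical. Let $m\to\infty$ with $N\le B\log m$, and put $t=(2B)^{-1/2}$. Raise the mean of one randomly chosen cell to $(1+t)N$. This mixture has $\chi^2$ divergence $(e^{Nt^2}-1)/m\to0$ from the original law. Consider any band with coverage at least $1-\alpha$ at all parameter values. Under the original law, with probability at least $1-2\alpha-o(1)$, one of its intervals contains both $\log N$ and $\log\{(1+t)N\}$.

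EXAMPLE 4 (Condition (C3) cannot be dropped). Add a control count $Y_0$, and take as targets the log ratios of the other means to its mean. Every target now loads on the same cell. Fix $\alpha$ and let $N=(\log m)^\gamma$, $1<\gamma<2$. The true two-sided Gaussian quantile satisfies $\sqrt2c=(2\log m)^{1/2}+O(1)$.

Let $R_J$ be the one-sample roots and $R_{J0}$ the two-sample roots. Taylor expansion gives, uniformly in $J$,
$$R_{J0}=\sqrt2(Y_J^{1/2}-Y_0^{1/2})+O_p(c^3/N),\qquad2(Y_J^{1/2}-N^{1/2})=R_J-\frac{R_J^2}{12\sqrt N}+O_p(c^3/N).$$
Therefore
$$\sqrt2\min_JR_{J0}=-(2\log m)^{1/2}-\{1+o_p(1)\}\frac{\log m}{6\sqrt N}.$$
The last term diverges. The likelihood SCR with critical value $c$ has coverage tending to zero, although $\delta\to0$.

## 6. Discussion and concluding remarks.

The idea of correcting at each point and keeping the Gaussian critical value comes from Sun, Loader and McCormick (2000). Theorem 4.1 shows that, under (C1)–(C4), it works down to the threshold of Example 3 when the correction is the likelihood root.

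The pointwise accuracy of the signed root is classical [Barndorff-Nielsen (1986)]. Tilting and moderate deviation approximations for maxima of non-Gaussian fields are due to Rabinowitz and Siegmund (1997), Chan and Lai (2006) and Chamandy, Worsley, Taylor and Gosselin (2008). For maxima of sums with arbitrary covariance, Chernozhukov, Chetverikov, Kato and Koike (2026) obtain the sharp absolute error. Chernozhukov and Chetverikov (2026) obtain relative errors. Their bounds correspond to the order $\delta\log(m/\alpha)$ found here for basic SCRs. Theorem 4.1 concerns a nonlinear statistic that profiles out almost all of the $q$ parameters, and it includes the estimation of the critical value. Cattaneo, Feng and Shigida (2024) allow far more general losses than we do, under a stronger growth condition.

Several tools are borrowed. Proposition 3.1 is an inequality of Tusnády type; see Carter and Pollard (2004) in one dimension and Einmahl (1989) in several. Its passage from a gradient estimate to a bounded displacement follows an idea of Sodin and Tsirelson (2010). Proposition 4.1 starts from the interpolation of Slepian (1962).

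The constants have not been evaluated, so (7) is not a numerical guarantee for a particular data set. Noncanonical links are not covered, nor are global bases of growing dimension, such as polynomials of increasing degree. Some design condition is unavoidable even in fixed dimension [Chardon, Pathak and Zhivotovskiy (2026)].

## APPENDIX: PROOFS

We may assume that $\varepsilon$ is small. Standard Gaussian facts are used freely: concentration, the Sudakov–Fernique inequality, log-concavity and the $L^1$ Poincaré inequality.

*The maps in (3).* Write $\zeta_J(h)=h\{1+e(h)/|h|^2\}^{1/2}$. Then $e(0)=0$ and $\nabla e=2(\psi_J''-I)h$. By (2),
$$\|D^je\|\le C\varepsilon|h|^{3-j}\quad(j\le2),\qquad\|D^je\|\le Ca_0|h|^{2-j}\quad(j\le1).$$
For small $a_0$, it follows that $\|D\zeta_J-I\|\le1/2$, and that $\|D^2\zeta_J\|\le C\varepsilon$ off the origin. So $\zeta_J$ and $\Psi_J$ are bi-Lipschitz bijections that fix the origin. Their derivatives are $C\varepsilon$-Lipschitz and equal $I$ at the origin. If $\psi_J^*$ is the Legendre transform of $\psi_J$, then
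$$\psi_J^*(\Psi_J(z))=|z|^2/2,\qquad D\Psi_J(z)^T\zeta_J^{-1}(z)=z.\tag{A.1}$$
The second identity is the derivative of the first.

PROOF OF PROPOSITION 3.1. The cells are independent, so we treat one and omit $J$. Let $k$ be its dimension, and let $\psi^\circ$ be the true cumulant generating function of $T$. On the discs in (C1) we have $|b_i''|\le2w_i$. So by (C4), the unmodified $\psi$ satisfies
$$|\nabla\psi^\circ(h)-\nabla\psi(h)|\le2\varepsilon\qquad\text{for complex }|h|\le1/(2L\varepsilon).\tag{A.2}$$

*Step 1: A local limit theorem in weak form.* Let $V=T+\varepsilon U$, where $U$ is independent of $T$ and uniform on the unit ball. Fix a constant $a_2$ that is small compared with $a_0$. For $|h|\le3a_2/\varepsilon$, let $E_h$ refer to the law tilted by $e^{\langle h,V\rangle}$, and put $t=\nabla\psi(h)$. Under this law, $T$ and $U$ are independent, and $U$ has density at most $C$.

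By (A.2) and Taylor's formula, for $|\xi|\le a_2/\varepsilon$,
$$E_he^{i\langle\xi,T-t\rangle}=\exp\{-|\xi|^2/2+O(\varepsilon|\xi|+\varepsilon|h||\xi|^2+\varepsilon|\xi|^3)\}.$$
This differs from $e^{-|\xi|^2/2}$ by at most $C\varepsilon(1+|h|)e^{-|\xi|^2/4}$.

Take an independent vector $S$ with $E|S|<\infty$, whose density is positive at zero and whose characteristic function vanishes for $|\xi|>a_2$. By Fourier inversion, the tilted density of $T+\varepsilon S$ is uniformly within $C\varepsilon(1+|h|)$ of $\phi(\cdot-t)$. The same is then true of $V+\varepsilon S$. In particular, the first of these densities is bounded. Hence $T$ gives mass at most $C\varepsilon^k$ to each ball of radius $\varepsilon$, and $V$ has density at most $C$.

For a compactly supported Lipschitz function $g$, the last bound gives $|E_hg(V)-E_hg(V+\varepsilon S)|\le C\varepsilon\int|\nabla g|$. Therefore
$$\Big|E_hg(V)-\int g\,\phi(\cdot-t)\Big|\le C\varepsilon\int\{(1+|h|)|g|+|\nabla g|\}.\tag{A.3}$$

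*Step 2: Removing the tilt.* Suppose that $g$ is supported within a bounded distance of $t$. By (A.2),
$$Eg(V)=\{1+O(\varepsilon|h|)\}\,E_h\big[g(V)e^{\psi(h)-\langle h,V\rangle}\big].$$
On the support of $g$,
$$\psi^*(y)=\langle h,y\rangle-\psi(h)+|y-t|^2/2+O\{\varepsilon(1+|h|)\}.$$
By (A.1), $\Psi(Z)$ has density $(2\pi)^{-k/2}e^{-\psi^*(y)}\{1+O(\varepsilon|y|)\}$.

Let $\nu$ be the law of $\Psi^{-1}(V)$, and let $\Gamma$ be the standard normal law. Apply (A.3) to $ge^{\psi(h)-\langle h,\cdot\rangle}$, change variables by $\Psi$, and sum over a partition of unity at unit scale. This gives
$$\Big|\int g\,d(\nu-\Gamma)\Big|\le C\varepsilon\int\{(1+|z|)|g|+|\nabla g|\}\,d\Gamma\tag{A.4}$$
for all Lipschitz $g$ supported in $|z|\le a_2/\varepsilon$.

Now let $g$ be any Lipschitz function with $0\le g\le1$, and let $\bar g=\int g\,d\Gamma$. Then
$$\int(1+|z|)|g-\bar g|\,d\Gamma\le C\int|\nabla g|\,d\Gamma.$$
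To see this, integrate $|g-\bar g|$ by parts against the field $z/(1+|z|^2)^{1/2}$ and use the $L^1$ Poincaré inequality. By Chernoff's bound, $\nu$ and $\Gamma$ give mass at most $Ce^{-a/\varepsilon^2}$ to $\{|z|>a_2/(2\varepsilon)\}$. Applying (A.4) to $g-\bar g$ times a cutoff function, we obtain
$$\Big|\int g\,d(\nu-\Gamma)\Big|\le C_1\varepsilon\int|\nabla g|\,d\Gamma+Ce^{-a/\varepsilon^2}.\tag{A.5}$$

*Step 3: The coupling.* Let $0<l\le1$. Let $D$ be a closed subset of $\{|z|\le1/l\}$, with open $l$-neighborhood $D^l$. Then
$$\Gamma(D^l\setminus D)\le C_2\Gamma(D^{l/2}\setminus D),$$
where $C_2$ depends only on $k$. Indeed, take a maximal $2l$-separated subset of $D^l\setminus D^{l/2}$. The balls of radius $2l$ about its points cover that set. The open balls of radius $l$ are disjoint. Each contains a ball of radius $l/4$ that lies in $D^{l/2}\setminus D$, centered on the segment to a nearest point of $D$. The normal density varies by a bounded factor on each of the large balls, which proves the claim.

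Take $l=2C_1C_2\varepsilon$ and $g=\{1-\operatorname{dist}(\cdot,D)/l\}_+$ in (A.5). Then
$$\nu(D^l)\ge\Gamma(D)+\tfrac12\Gamma(D^{l/2}\setminus D)-\frac{C_1\varepsilon}l\Gamma(D^l\setminus D)-Ce^{-a/\varepsilon^2}\ge\Gamma(D)-Ce^{-a/\varepsilon^2}.$$
Since $\Gamma(|z|>1/l)\le Ce^{-a/\varepsilon^2}$, this extends to all closed sets $D$. By the theorem of Strassen (1965), there is a coupling in which $|\Psi^{-1}(V)-Z|\le l$ outside an event of probability $Ce^{-a/\varepsilon^2}$. Finally, $\Psi$ is Lipschitz and $|V-T|\le\varepsilon$. □

PROOF OF PROPOSITION 3.2. Fix $x\in\mathscr X_J$, and write $s=s(x)$ and $[\cdot]=[\cdot]_J$.

*Step 1: Dependence of the fit on the data.* For any $T\in\mathscr H$, let
$$f(T)=\max_{h\in\mathscr M}\{\langle T,h\rangle-\psi(h)\}.$$
This depends only on $PT$, and the maximizer is $\hat h(T)=\nabla f(T)$. The matrix $H(T)=\psi''(\hat h(T))$ is block diagonal. The Hessian $G(T)$ of $f$ is the inverse of $PHP$ on $\mathscr M$, so
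$$G=\sum_{k\ge0}\{P(I-H)\}^kP.$$
By (2) and (C3), $\|G_{KK'}\|\le C\Omega_{KK'}$, and the eigenvalues of $G$ on $\mathscr M$ lie in $[1/2,2]$. Consequently,
$$\|\hat h(T)\|_\infty\le C\|T\|_\infty,\qquad|(Gv)_K|\le C(\Omega^2)_{JK}|v|\quad\text{for }v\in E_J.\tag{A.6}$$
Next,
$$G(T)-G(T')=G(T)\{H(T')-H(T)\}G(T').$$
The $K$th block of the middle factor has norm at most $C\varepsilon\sum_{K'}\Omega_{KK'}|T_{K'}-T'_{K'}|$. The Cauchy–Schwarz inequality and the entrywise bound $\Omega^3\le\omega$ now give
$$|\langle\{G(T)-G(T')\}s,v\rangle|\le C\varepsilon[T-T'][v],\qquad\|G(T)-G(T')\|\le C\varepsilon|T-T'|.\tag{A.7}$$
Also $Gs-s=G(I-H)s$, so
$$|(G(T)s-s)_K|\le C\varepsilon\|T\|_\infty(\Omega^2)_{JK}.\tag{A.8}$$

*Step 2: The signed root.* The hypothesis $z(x)^T\beta=z(x)^T\beta_0+\sigma(x)y$ says that $\langle s,h\rangle=y$. The constrained maximizer is $\hat h(T-ts)$, where $t$ solves $\langle s,\hat h(T-ts)\rangle=y$. Put $g(T)=\langle s,G(T)s\rangle$. Half the deviance is
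$$f(T)-f(T-ts)-ty=t^2\int_0^1u\,g(T-uts)\,du.$$
Its derivatives in $T$ and $y$ are $\hat h(T)-\hat h(T-ts)$ and $-t$. Put $Q=2\int_0^1u\,g(T-uts)\,du$, which lies in $[1/2,2]$. The signed root $r(T,y)$ then satisfies
$$r=tQ^{1/2},\qquad\nabla_Tr=Q^{-1/2}\int_0^1G(T-uts)s\,du,\qquad\partial_yr=-Q^{-1/2}.\tag{A.9}$$
The Wald statistic is $r_W=t\,g(T)^{-1/2}\int_0^1g(T-uts)\,du$. By (A.7), for $r\ne0$,
$$C^{-1}\le r_W/r\le C,\qquad|r_W-r|\le C\varepsilon r^2.\tag{A.10}$$

These formulas refer to the modified $\psi$. Suppose that $\|T\|_\infty+|y|\le a/\varepsilon$. By (A.6), both maximizers then lie in the interior of the region where $\psi$ was not changed. By concavity, they also maximize the true likelihood. So the formulas describe the actual statistics. We take $a_1$ small enough for this to apply on $\mathscr G$.

Write $r(T)=r(T,0)$. By (A.6) and (A.9), $|(\nabla r)_K|\le C\omega_{JK}$. The gradient of $t$ is $Gs/g$, evaluated at $T-ts$, so $|t(T)-t(T')|\le C[T-T']$. Then (A.7) and (A.9) give
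$$|\langle\nabla r(T)-\nabla r(T'),v\rangle|\le C\varepsilon[T-T'][v].$$
Let $F=r\circ\Psi$, where $\Psi$ acts by blocks. The two bounds on $\nabla r$, with the regularity of the $\Psi_K$, imply
$$|F(Z)-F(z)-\langle\nabla F(z),Z-z\rangle|\le C\varepsilon[Z-z]^2\qquad\text{for all }Z,z\in\mathscr H.\tag{A.11}$$
By (C4) and (A.9), $|R_n(x)-F(Z)|\le C\varepsilon$ on $\mathscr G$.

*Step 3: The point of expansion.* Choose $t_x>0$ so that $\tau_x=t_xs(x)$ has $f(\tau_x)=c^2/2$. Define
$$\zeta(\tau)=\big(\zeta_K(\hat h(\tau)_K)\big)_K\quad\text{for }\tau\in\mathscr M,\qquad\tilde s(x)=\zeta(\tau_x)/c.$$
By (3), $|\zeta(\tau)|^2=2f(\tau)$ and $P\Psi(\zeta(\tau))=\tau$. In particular, $\tilde s(x)$ is a unit vector.

At $T=\tau_x$, the constrained maximizer is zero. Hence $r(\tau_x)=c$ and $\nabla r(\tau_x)=\hat h(\tau_x)/c$. By (A.1),
$$F(c\tilde s(x))=c,\qquad\nabla F(c\tilde s(x))=\tilde s(x).$$
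Taking $z=c\tilde s(x)$ in (A.11) proves (5).

*Step 4: Geometry.* On $\mathscr M$ we have $f(\tau)\asymp|\tau|^2$, and the gradient of $f(\tau)-|\tau|^2/2$ is $O(\varepsilon|\tau|^2)$. Thus $t_x=c\{1+O(\varepsilon c)\}$ and $|t_x-t_{x'}|\le C\varepsilon c|\tau_x-\tau_{x'}|$. Since $\varepsilon c$ is small,
$$|\tau_x-\tau_{x'}|=c\{1+O(\varepsilon c)\}|s(x)-s(x')|.$$
By (A.7), $D\zeta$ is $C\varepsilon$-Lipschitz in operator norm, and $D\zeta(0)$ is the identity on $\mathscr M$. Therefore $|\tilde s(x)-\tilde s(x')|=\{1+O(\varepsilon c)\}|s(x)-s(x')|$. This gives $|\tilde\rho-\rho|\le C\varepsilon c(1-\rho)$.

Integrate (A.8) along the segment from $0$ to $\tau_x$, and use $|\zeta_K(h)-h|\le C\varepsilon|h|^2$. The result is
$$|(\tilde s(x)-s(x))_K|\le C\varepsilon c(\Omega^2)_{JK}.$$
Hence $|\tilde\rho-\rho|\le C\varepsilon c\,\omega_{JK}$ for $x'\in\mathscr X_K$, and (i) holds.

For (ii), note that
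$$\tilde s(x')=\tilde s(x)+c^{-1}D\zeta(\tau_x)(\tau_{x'}-\tau_x)+O\{\varepsilon c|s(x')-s(x)|^2\}.$$
So we may take the span of $\tilde s(x)$ and $D\zeta(\tau_x)(E_J+E_K)$. Finally, (6) follows from (A.6), because $\tau_x-\tau_{x'}\in E_J$ when $x'\in\mathscr X_J$. □

*Gaussian maxima.* The maximum of finitely many distinct, jointly Gaussian, standard normal variables $W_x$ has density
$$\phi(u)\sum_x\operatorname{pr}\{W_y-\rho_{xy}W_x\le(1-\rho_{xy})u\text{ for all }y\}.$$
The sum is nondecreasing in $u$ [see Chernozhukov, Chetverikov and Kato (2015)]. So the hazard rate of the maximum at $u\ge0$ is at most
$$\phi(u)/\bar\Phi(u)\le u+1.\tag{A.12}$$

**LEMMA A.1.** *Assume (C3).*

(a) *Let $W'$ be a centered, unit-variance Gaussian field on a subset of $\mathscr X$, whose correlation satisfies $1-\rho'\le2(1-\rho)$. Then $\sum_J\operatorname{pr}\{\sup_{\mathscr X_J}W'>u\}\le C\lambda(u)$ for $u\ge1$.*

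(b) *Let $\bar F(u)=\operatorname{pr}\{\sup W>u\}$ and $\bar F(c)=\alpha\le0.1$. Then $1.28\le c\le C\{\log(m/\alpha)\}^{1/2}$. For $0\le t\le1/(4c)$,*
$$\lambda(c\pm t)\le C\alpha,\qquad\bar F(c+t)\le\alpha(1-act),\qquad\bar F(c-t)\ge\alpha(1+act).$$

PROOF. (a) Divide the indices in $\mathscr X_J$ into at most $n_J(u)$ pieces, each within $1/(2u)$ of a center in the metric of $s$. On a piece with center $x$, we have $\rho'(x,\cdot)\ge1/2$. The variable
$$\xi=u\sup_y\{W'(y)-\rho'(x,y)W'(x)\}\ge0$$
is independent of $W'(x)$. Since $\dim E_J\le L$, the Sudakov–Fernique inequality and concentration give $Ee^{4\xi}\le C$. By (A.12), the probability of an exceedance on the piece is at most $E\bar\Phi(u-2\xi/u)\le\bar\Phi(u)Ee^{4\xi}$.

(b) In each cell choose a separated set of size $n_J(u)$. Let $\mathscr N$ count the chosen points at which $W>u$, so that $E\mathscr N=\lambda(u)$. Conditioning on the larger of the two variables gives
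$$\operatorname{pr}\{W(x)>u,W(y)>u\}\le2\bar\Phi(u)\,\bar\Phi\Big(u\sqrt{\tfrac{1-\rho}{1+\rho}}\Big).$$
Fix $x$ and sum the last factor over $y$, using $|\rho|\le C\omega_{JK}$.

- Points with $\rho>1/2$ lie in at most $C$ cells. Each such cell contributes at most $\sum_ye^{-u^2|s(x)-s(y)|^2/8}\le C$.
- Points with $1/(8u^2)<\rho\le1/2$ lie in at most $Cu^2$ cells. Together they contribute at most $Cu^{L+2}e^{-u^2/6}\le C$.
- Every other point contributes at most $\bar\Phi(u-1/(8u))\le e^{1/4}\bar\Phi(u)$.

Thus $E\mathscr N^2\le C\lambda+3\lambda^2$, and $\bar F(u)\ge\lambda/(C+3\lambda)$. Since $\alpha\le0.1$, this implies $\lambda(c)\le C\alpha$.

Volume comparison gives $n_J(c+t)\le C(1+t/c)^Ln_J(c)$. Hence $\lambda(c+t)\le Ce^{-ct/2}\alpha$ for all $t\ge0$. The bound on $\lambda(c-t)$ follows from (A.12). The bounds on $c$ follow from $\bar\Phi(c)\le\alpha\le Cmc^L\bar\Phi(c)$.

The function $\Lambda=-\log(1-\bar F)$ is finite and convex on $(0,\infty)$, by log-concavity. By (a), $\Lambda(c+t_1)\le\Lambda(c)/2$ for $t_1=C/c$ with $C$ large. For $0\le t\le t_1$, convexity gives
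$$\Lambda(c+t)\le\Lambda(c)\{1-t/(2t_1)\},\qquad\Lambda(c-t)\ge\Lambda(c)\{1+t/(2t_1)\}.$$
The remaining assertions follow. □

PROOF OF PROPOSITION 4.1. By (i), equal vectors $s(x)$ have equal deformations, so we may delete duplicates. Interpolate by the unit vectors $s_x=(\sqrt{1-t}\,s(x),\sqrt t\,\tilde s(x))$, with field $W^t$ and correlation $\rho_t$. Then $1-\rho_t$ is within a factor of two of $1-\rho$. We may assume that these vectors are linearly independent, by adding independent noise whose variance then tends to zero. This changes $\Delta_2$ by a vanishing amount and raises the dimension in (ii) by one.

Slepian's identity is
$$\frac d{dt}\operatorname{pr}\{\max W^t\le u\}=\sum_{\{x,y\}}(\tilde\rho-\rho)(x,y)\,\mu_{xy}.$$
Here $\mu_{xy}$ is the density of $(W^t(x),W^t(y))$ at $(u,u)$, multiplied by the conditional probability that all the other variables are at most $u$.

If $\rho(x,y)>1/2$, then $\omega_{JK}\ge a$. So (i) implies, in all cases, that $|\tilde\rho-\rho|\le C\Delta_1\omega_{JK}(1-\rho_t)$. Put $S=\mathscr X^0\cap(\mathscr X_J\cup\mathscr X_K)$. It suffices to prove
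$$\sum_{x\ne y\in S}(1-\rho_t)\mu_{xy}\le C\operatorname{pr}\Big\{\max_SW^t>u\Big\}+C|S|^2e^{-au^2/\Delta_2^2}.\tag{A.13}$$
Indeed, we can then multiply by $C\Delta_1\omega_{JK}$, sum over $J$ and $K$, and apply Lemma A.1(a).

Dropping the variables outside $S$ only increases $\mu_{xy}$, so we drop them. Let $F_x$ be the facet of the polyhedron $\{z:\langle s_y,z\rangle\le u,\ y\in S\}$ with normal $s_x$. Let $F_{xy}=F_x\cap F_y$ and $\mu_x=\int_{F_x}\phi$. Then $\mu_{xy}=(1-\rho_t^2)^{-1/2}\int_{F_{xy}}\phi$, and $\sum_x\mu_x$ is the density of $\max_SW^t$ at $u$.

Take the direct sum of $E_J+E_K$ and the subspace in (ii). Let $\Pi$ project on the part of this sum orthogonal to $s_x$. Then $\Pi$ has rank at most $C$, and
$$\Pi s_y=s_y-\rho_ts_x-e_y,\qquad|e_y|\le2\Delta_2(1-\rho_t).$$
Apply the divergence theorem within $F_x$ to the field $\phi(z)\Pi z$. Its divergence is $(\operatorname{rank}\Pi-|\Pi z|^2)\phi\le C\phi$. The outer normal along $F_{xy}$ is $(s_y-\rho_ts_x)/(1-\rho_t^2)^{1/2}$. Therefore
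$$\sum_{y\ne x}(1-\rho_t^2)^{-1/2}\int_{F_{xy}}\{u(1-\rho_t)-\langle e_y,z\rangle\}\phi\le C\mu_x.$$
It follows that
$$\frac u2\sum_{y\ne x}(1-\rho_t)\mu_{xy}\le C\mu_x+\sum_{y\ne x}(1-\rho_t^2)^{-1/2}\int_{F_{xy}}\Big\{\langle e_y,z\rangle-\frac u2(1-\rho_t)\Big\}_+\phi.\tag{A.14}$$

Extend each integral on the right to the affine space $\langle s_x,z\rangle=\langle s_y,z\rangle=u$. Its distance from the origin is $d_0=u\{2/(1+\rho_t)\}^{1/2}$, and $(1-\rho_t)(1-\rho_t^2)^{-1/2}\le d_0$. With $\xi$ standard normal, each term of the last sum is thus at most
$$Cd_0e^{-d_0^2/2}\,E\{d_0+|\xi|-u/(4\Delta_2)\}_+\le Ce^{-au^2/\Delta_2^2}.$$
The last step uses $(v-b)_+\le Ce^{v^2/8-b^2/16}$ for $v,b\ge0$. Sum (A.14) over $x$, divide by $u/2$ and apply (A.12). This proves (A.13). □

The next lemma disposes of the random remainder in (5) without a logarithmic loss. Let $c$ be as in Lemma A.1(b), and suppose that $\delta$ is small. Let $\tilde s$ be given by Proposition 3.2, and put $\tilde W=\langle\tilde s,Z\rangle$. Define
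$$\|v\|_J=[v]_J+\|v\|_\infty/\{\log(m/\alpha)\}^{1/2}.$$
Then $\|v\|_J\le C|v|$ and $E\|Z\|_J\le C$. By concentration, $E\exp(a\|Z\|_J^2)\le C$.

**LEMMA A.2.** *Let $\mathscr X^0\subset\mathscr X$ be finite. Let $x\mapsto x^0$ map each $\mathscr X_J$ into $\mathscr X^0\cap\mathscr X_J$ and fix the points of $\mathscr X^0$. Suppose that $\Delta\le a$ and that, on $\mathscr G$, random variables $D(x)$ satisfy*
$$|D(x)-\{\tilde W(x^0)-c\}|\le(\Delta/c)\{1+\|Z-c\tilde s(x^0)\|_J^2\}\qquad\text{for all }J\text{ and }x\in\mathscr X_J.$$
*Then*
$$\Big|\operatorname{pr}\{\sup D>0\}-\operatorname{pr}\Big\{\max_{\mathscr X^0}\tilde W>c\Big\}\Big|\le C\Delta\lambda(c)+\operatorname{pr}(\mathscr G^c).$$

PROOF. Divide $\mathscr X^0\cap\mathscr X_J$ into at most $n_J(c)$ pieces, as in Lemma A.1. For one piece, let $e$ be the value of $\tilde s$ at its center, and let $M$ be the maximum of $\tilde W$ on it. Then $|\tilde s-e|\le1/c$ on the piece.

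If exactly one of the two events occurs on $\mathscr G$, then some piece satisfies
$$|M-c|\le C(\Delta/c)\{1+\|Z-ce\|_J^2\}.\tag{A.15}$$
Indeed, if $D(x)>0$ and $\max\tilde W\le c$, take the piece containing $x^0$. In the opposite case, take the piece containing the maximizer of $\tilde W$. It remains to show that (A.15) has probability at most $C\Delta\bar\Phi(c)$.

Write $Z=(c+t)e+Z'$ with $Z'\perp e$, and put $B=\|Z'\|_J$. Then $Ee^{aB^2}\le C$. Given $Z'$, the variable $t$ has density $\phi(c+t)$, and $M$ increases in $t$ with slope at least $1/2$. By (6), $0\le M-c\le CB/c$ at $t=0$. So $M=c$ at a point $t_0$ with $|t_0|\le CB/c$. Now (A.15) implies
$$|t-t_0|\le C_3(\Delta/c)(1+B^2+t^2).\tag{A.16}$$

For small $\Delta$, the event $|t|>c/(2C_3\Delta)$ has probability at most $2\bar\Phi\{c/(4C_3\Delta)\}\le C\Delta\bar\Phi(c)$. Off this event, the $t^2$ term in (A.16) is at most $|t|/2$. Hence $c|t|\le C(1+B+\Delta B^2)$. By (A.16) again, $t$ lies in an interval of length $C(\Delta/c)(1+B^4)$. Since $\phi(c+t)\le\phi(c)e^{c|t|}$, the probability of this is at most
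$$C(\Delta/c)\phi(c)\,E\big[(1+B^4)e^{CB+C\Delta B^2}\big]\le C\Delta\bar\Phi(c).\qquad\square$$

PROOF OF THEOREM 4.1. It suffices to treat the lower SCR. For the upper SCR, change the signs of $z(x)$ and $\eta(x)$. For the two-sided SCR, include both signs in the index set. Neither operation affects (C1)–(C4).

Let $\bar F(c)=\alpha$. Lemma A.1 gives $\varepsilon c\le C\delta$ and $\lambda(c)\le C\alpha$.

*Step 1: The estimated critical value.* On $\mathscr G$, the correlation of $\hat W$ is that of the vectors $G^{1/2}s(x)/|G^{1/2}s(x)|$, where $G=G(T)$. Put $e=\varepsilon\|T\|_\infty$. By (A.8), $|\hat\rho-\rho|\le Ce\,\omega_{JK}$. The map $G^{1/2}$ changes lengths and areas in $\mathscr M$ by factors $1+O(e)$. Hence $1-\hat\rho^2=(1-\rho^2)\{1+O(e)\}$. Treating $\rho\ge0$ and $\rho<0$ separately, we get $|\hat\rho-\rho|\le Ce(1-\rho)$.

So these vectors form a $(Ce,0)$-deformation. Apply Proposition 4.1 along finite sets that increase to a dense set. For $|u-c|\le1/(4c)$, the conditional tail probability of $\sup\hat W$ at $u$ is then within $Ce\alpha$ of $\bar F(u)$. The constants here do not depend on $a_1$. Taking $a_1$ small and using Lemma A.1(b), we obtain
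$$|\hat c-c|\le C\varepsilon\|T\|_\infty/c\qquad\text{on }\mathscr G.$$
For any unit vector $v$, we have $\|T\|_\infty\le C(c+\|Z-cv\|_\infty)$ on $\mathscr G$. Thus, for every $J$,
$$|\hat c-c|\le C(\delta/c)(1+\|Z-cv\|_J).\tag{A.17}$$

We now fix $a_1$. Since $\log(m/\alpha)=\delta^2/\varepsilon^2$ and $\varepsilon\le\delta$, any quantity of the form $Cm^2\varepsilon^{-C}e^{-a/\varepsilon^2}$ is at most $\varepsilon\alpha$ when $\delta$ is small enough. In particular, $\operatorname{pr}(\mathscr G^c)\le\varepsilon\alpha$ by (4).

*Step 2: Discretization.* Let $\mathscr X^0$ consist of an $\varepsilon^2$-net of each $\mathscr X_J$ in the metric of $s$, with $|\mathscr X^0|\le Cm\varepsilon^{-2L}$. Let $x^0$ be a nearest net point in the cell of $x$. By (C3) and (6), replacing $x$ by $x^0$ changes $W$ and $\tilde W$ by at most $C\varepsilon$ on $\mathscr G$. By (A.12),
$$\operatorname{pr}\Big\{\max_{\mathscr X^0}W>c\Big\}\le\alpha\le e^{C\varepsilon c}\operatorname{pr}\Big\{\max_{\mathscr X^0}W>c\Big\}+\varepsilon\alpha.$$
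Proposition 4.1, with $u=c$ and $\Delta_1=\Delta_2=C\varepsilon c$, now gives
$$\operatorname{pr}\Big\{\max_{\mathscr X^0}\tilde W>c\Big\}=\alpha\{1+O(\delta)\}.\tag{A.18}$$

*Step 3: Conclusion.* By (5) and (A.17), the variables $D(x)=R_n(x)-\hat c$ satisfy the hypothesis of Lemma A.2 with $\Delta=C\delta$. Together with (A.18), this proves (7).

By (A.9), the solutions of $r(T,y)=\pm\hat c$ satisfy $|y|\le C(\|T\|_\infty+c)$. On $\mathscr G$, with $a_1$ and $\delta$ small, they lie in the range where $r$ is the actual signed root. That root is monotone in $y$, so (A.10) gives the assertion about endpoints.

Finally, (A.10) shows that on $\mathscr G$ the event that the basic SCR misses lies between the two events $\{\sup R_n>\hat c\pm C\varepsilon c^2\}$. Apply Lemma A.2 to each of them with $\Delta=C\delta\log(m/\alpha)$, and use (A.18). □

PROOF OF COROLLARY 4.2. Take the cells of the knot grid, so that $m\asymp q$, and put $N=n/m$. Choose $\beta_0$ with $\sup|\eta-z^T\beta_0|\le Cq^{-p/d}$ [Schumaker (2007)], or with zero error if $\eta$ is a spline. Then $w_i\asymp1$.

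A bounded number of B-splines are active on each cell, and they are linearly independent there. On these coordinates, $EX_J^TX_J$ has eigenvalues of order $N$, by scaling. By the matrix Chernoff inequality [Tropp (2012)], the same is true of every $X_J^TX_J$, and every cell has at most $CN$ points, outside an event of probability $Cme^{-aN}$. Condition on such a design. Then $I_n$ has eigenvalues in $[aN,CN]$. Since the B-splines sum to one, $\sigma(x)\asymp N^{-1/2}$.

As in Demko, Moss and Smith (1984), expand the inverse in polynomials of $I_n$:
$$I_n^{-1}=(CN)^{-1}\sum_{k\ge0}\{I-I_n/(CN)\}^k.$$
The $k$th power has norm at most $(1-a)^k$. Its entries vanish for basis functions more than $Ck$ cells apart. So the entries of $NI_n^{-1}$ decay exponentially with distance.

Let $E_J$ be the image under $XI_n^{-1}$ of the coordinates active on cell $J$. Then (C3) holds with $A_{JK}=Ce^{-a\operatorname{dist}(J,K)}$, where distance is counted in cells. Conditions (C2) and (C4) hold with $\varepsilon=C(N^{-1/2}+N^{1/2}q^{-p/d})$, and the second term is not needed if $\eta$ is a spline. Theorem 4.1 applies. The exceptional designs have probability at most $\varepsilon\alpha$ when $\delta$ is small. □

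## Notation.

| Symbol | Meaning |
|---|---|
| $n,q,m$ | numbers of observations, parameters and cells |
| $P$, $\mathscr M$ | weighted hat matrix and its range |
| $s,\rho,W$ | unit vectors, correlation and Gaussian field of Section 2 |
| $R_n(x)$ | signed likelihood root at the true value |
| $c,\hat c,c_T$ | true, fitted and tube critical values |
| $L,\varepsilon,A,E_J$ | see (C1)–(C4) |
| $T_J,\psi_J$ | score and cumulant function of a cell |
| $\zeta_J,\Psi_J$ | see (3) |
| $\mathscr G$ | event on which the coupling succeeds; see (4) |
| $\Omega,\omega,[\cdot]_J$ | interaction matrices and local seminorm of Section 3 |
| $\tilde s,\tilde W$ | deformation at level $c$ and its field |
| $\lambda(u)$ | packing number times $\bar\Phi(u)$; see Section 4 |
| $\delta$ | $\varepsilon\{\log(m/\alpha)\}^{1/2}$ |
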